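# Learning to Aim with an Inaccurate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A model whose derivatives are nearly correct can be grounded in a real-life trial and then used to improve a policy. Without stabilizing feedback, however, its errors compound, and existing guarantees degrade exponentially with the horizon $H$. We ask how many trials are really needed in this case. The task is to choose a launch state so that $H$ steps of smooth, invertible dynamics end at a target, and every trial reveals the whole trajectory. For state dimension $n\ge 2$ and derivative error $\epsilon$, we show that the worst-case number of trials is

$$\exp\Theta\!\left(\frac{H}{\log(1/\epsilon)+\sqrt{H/n}}\right).$$

For fixed dimension and model accuracy, this is $\exp\Theta(\sqrt H)$. The upper bound comes from applying time-dependent bias correction recursively. The lower bound holds for all randomized algorithms, already in the plane, although the utility has only one stationary point. Polynomially many experiments suffice in one dimension, or if the system can be reset to intermediate states.

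## 1. Introduction

Abbeel, Quigley and Ng (2006) proposed a simple way to combine a crude model with real-life trials. After each trial, they add a time-dependent bias to the model so that it reproduces the observed trajectory, and they use the corrected model to improve the policy. If the model's derivatives are within $\epsilon$ of the true ones, their algorithm with exact line search reaches a region where the policy gradient has size $O(K\epsilon)$.

The constant $K$ depends on the horizon, and can do so exponentially. Later work removes this growth with stabilizing feedback (Westenbroek et al., 2023; Pfrommer et al., 2023). But some tasks leave no room for feedback. A curler chooses how to release the stone and then watches it slide. She knows roughly how the ice deflects it over any short stretch, and she sees the entire path of every attempt. How many attempts does she need?

Two answers suggest themselves. The number might be polynomial in $H$, since every transition is observed and each one is easy to invert with the model. Or it might be exponential, since the outcome can be exponentially sensitive to the launch. We show that in every fixed dimension $n\ge2$ both answers are wrong: the number is $\exp\Theta(\sqrt H)$. More generally, we determine the exponent up to a constant factor, jointly in the horizon, the dimension and the model error.

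Both bounds come from one observation. To correct a late part of the trajectory, the learner must get there twice, once to ground the model and once to act on what it has learned. Getting there is an instance of the same problem with a shorter horizon. Our algorithm follows this recursion, and our lower bound shows that a smooth system can force it on every algorithm.

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the results and proves the upper bounds. Section 5 proves the lower bound. Sections 6 and 7 discuss earlier work and limitations.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $B$ for the closed unit ball of $\mathbb R^n$. Fix $L>1$ and $C>0$. All constants, including those in $O(\cdot)$, depend at most on $L$ and $C$.

A map $g:\mathbb R^n\to\mathbb R^n$ is *regular* if it is a $C^2$ diffeomorphism that everywhere satisfies

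$$\|Dg\|\le L,\qquad \|(Dg)^{-1}\|\le L,\qquad \|D^2g\|\le C.$$

In particular, $g$ and $g^{-1}$ are $L$-Lipschitz.

A *real system* is a sequence of regular maps $f_0,\dots,f_{H-1}$ with $f_t(B)=B$. An *$\epsilon$-accurate model* of it is a sequence of regular maps $\hat f_t$ with $\|Df_t-D\hat f_t\|\le\epsilon$ on $B$. The error $\Delta_t=f_t-\hat f_t$ is then $\epsilon$-Lipschitz on $B$. Its values may be arbitrarily large.

A policy is a launch state $\theta\in B$. It produces the trajectory $s_0=\theta$, $s_{t+1}=f_t(s_t)$. For a target $y\in B$, its utility is $U(\theta)=-\|s_H-y\|^2$. This is a deterministic Markov decision process in which one initial action sets $s_0$ and all later actions are fixed. Since $\theta\mapsto s_H$ is a diffeomorphism of $B$ onto itself, $U$ has exactly one stationary point, and that point is a perfect hit.

In a *trial*, the learner chooses $\theta$ and observes $s_0,\dots,s_H$. Let $N(H,n,\epsilon,\delta)$ be the smallest number of trials with which some randomized algorithm achieves the following. For every real system, given any $\epsilon$-accurate model and any target, with probability at least $1/2$ one of its trials ends within distance $\delta$ of the target. Computation, including any use of the model, is free.

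## 3. Algorithm

The algorithm has one parameter, an integer block length $b\ge1$. Let $h=\lceil H/b\rceil$ and $t_j=\min(jb,H)$ for $j=0,\dots,h$. The *current trajectory* $s_0,\dots,s_H$ is always that of the most recent trial.

The procedure IMPROVE$(j,y)$ brings the state at time $t_j$ closer to a point $y\in B$:

1. If $j=0$, run a trial with $\theta=y$ and return. Otherwise perform steps 2–4 twice.
2. Ground the model in the current trajectory: for $t_{j-1}\le t<t_j$, set $\tilde f_t(s)=\hat f_t(s)+s_{t+1}-\hat f_t(s_t)$.
3. Plan backward through the block: set $x_{t_j}=y$ and $x_t=\tilde f_t^{-1}(x_{t+1})$. Let $x$ be the point of $B$ nearest to $x_{t_{j-1}}$.
4. Call IMPROVE$(j-1,x)$.

The algorithm runs one arbitrary trial and then calls IMPROVE$(h,y)$ repeatedly on the target $y$.

Step 2 is the bias correction of Abbeel et al. (2006). Here the corrected model is never trusted for more than $b$ steps, and the job of reaching the start of the block is passed to the recursive call.

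## 4. Theoretical Results

Section 4.1 explains informally where the exponent comes from. Section 4.2 contains the statements and the proofs of the upper bounds.

### 4.1. How Far a Grounded Model Can Be Trusted

Over $b$ steps, the relative error of a grounded model can grow to about $\epsilon bL^{b}$. The model is therefore reliable for blocks of length $b\approx\log(1/\epsilon)$. Each block doubles the number of trials, which gives $2^{H/b}$ trials in any dimension.

The learner can also pay for a better model. Visiting a fine net of states at each time costs $e^{O(nb)}$ visits and yields a model that is reliable for $b$ steps. The total cost is then about $e^{O(nb)}2^{H/b}$, which is smallest at $b\approx\sqrt{H/n}$. The better of these two strategies turns out to be optimal.

### 4.2. Formal Results

**Theorem 1.** *There are constants $c_1,c_2>0$ with the following property. Let $n\ge2$, $H\ge1$, $0<\epsilon\le 1/(8L^5)$ and $0<\delta\le1/3$, and put*

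$$E=\frac{H}{\log(1/\epsilon)+\sqrt{H/n}}.$$

*Then*

$$2^{\lfloor c_1E\rfloor}\;\le\;N(H,n,\epsilon,\delta)\;\le\;2^{c_2(E+1)}\log(1/\delta).$$

We derive this from three results. Write $\epsilon_b=1/(8bL^{4b+1})$.

**Theorem 2.** *Let $\epsilon\le\epsilon_b$. A call to* IMPROVE$(j,y)$ *uses $2^j$ trials and multiplies $\|s_{t_j}-y\|$ by at most $\gamma=1/(4L^{4b})$. Hence the algorithm comes within $\delta$ of the target in at most $1+2^{\lceil H/b\rceil}\lceil\log_4(2/\delta)\rceil$ trials.*

*Proof.* The count $2^j$ is immediate. We prove the contraction by induction on $j$. For $j=0$ the new distance is zero.

Let $j\ge1$ and consider one pass through steps 2–4. Let $\rho=\|s_{t_j}-y\|$ at the start of the pass. Put $\Lambda=L^b$ and $\kappa=\epsilon bL^{b+1}$. The assumption on $\epsilon$ says that $2\kappa\le\gamma\Lambda$.

Let $y_t\in B$ be the real trajectory with $y_{t_j}=y$. Then $\|y_t-s_t\|\le L^{t_j-t}\rho$ for $t\le t_j$. Within the block,

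$$\hat f_t(x_t)=x_{t+1}-\Delta_t(s_t),\qquad \hat f_t(y_t)=y_{t+1}-\Delta_t(y_t).$$

It follows that

$$\|x_t-y_t\|\le L\left(\|x_{t+1}-y_{t+1}\|+\epsilon L^{t_j-t}\rho\right).$$

Unrolling this over at most $b$ steps gives $\|x_{t_{j-1}}-y_{t_{j-1}}\|\le\kappa\rho$. Projection onto $B$ does not increase the distance to a point of $B$, so

$$\|x-y_{t_{j-1}}\|\le\kappa\rho,\qquad \|x-s_{t_{j-1}}\|\le(\Lambda+\kappa)\rho .$$

Let $s'$ be the current trajectory after step 4. By the induction hypothesis,

$$\|s'_{t_{j-1}}-y_{t_{j-1}}\|\le\gamma(\Lambda+\kappa)\rho+\kappa\rho\le2\gamma\Lambda\rho .$$

Therefore $\|s'_{t_j}-y\|\le2\gamma\Lambda^2\rho=\sqrt\gamma\,\rho$, and two passes give the factor $\gamma$. The last claim holds because $\gamma\le1/4$ and the first trial misses by at most $2$. □

**Theorem 3.** *For $\delta\le1/3$, a deterministic algorithm that is given no model comes within $\delta$ of the target in $\exp\big(O(n+\sqrt{nH})\big)\log(1/\delta)$ trials.*

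*Proof.* Let $b=\lceil\sqrt{H/n}\,\rceil$ and $r=\big(\epsilon_b/(8L+3C)\big)^2$. Fix a set of at most $(3/r)^n$ points of $B$ such that every point of $B$ is within $r$ of one of them. We build an $\epsilon_b$-accurate model one time step after another.

Suppose $\hat f_0,\dots,\hat f_{t-1}$ have been built. For each net point, apply Theorem 2 with horizon $t$ to bring $s_t$ within $r$ of it, and record $(s_t,s_{t+1})$. Let $\hat f_t$ be any regular map that agrees with these records. One exists, namely $f_t$.

The error $\Delta_t$ is $2L$-Lipschitz and has a zero within $2r$ of every point of $B$. Thus $\|\Delta_t\|\le4Lr$ on $B$. Also $\|D^2\Delta_t\|\le2C$. Take $s\in B$ and a unit vector $w$, and put $\eta=\sqrt r$ and $s'=(1-\eta)s$. Both $s'$ and $s'+\eta w$ lie in $B$, so Taylor's theorem gives

$$\eta\|D\Delta_t(s')w\|\le8Lr+C\eta^2 .$$

Passing from $s'$ to $s$ changes the derivative by at most $2C\eta$. Hence $\|D\Delta_t(s)\|\le(8L+3C)\sqrt r=\epsilon_b$, as required.

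When the model is complete, apply Theorem 2 to the target. The total number of trials is at most

$$\big(1+H(3/r)^n\big)\Big(1+2^{\lceil H/b\rceil}\big\lceil\log_4(2/\min(r,\delta))\big\rceil\Big).$$

The claim follows from $\log(1/r)=O(b)$, $nb\le n+\sqrt{nH}$ and $H/b\le\sqrt{nH}$. □

The third result is proved in Section 5.

**Theorem 4.** *There is a constant $c_3$ with the following property. Let $n\ge2$, let $0<\epsilon\le1/2$, and let $h\ge1$ be an integer. If $H\ge c_3h\big(\log(1/\epsilon)+h/n\big)$, then $N(H,n,\epsilon,1/3)\ge2^h$.*

*Proof of Theorem 1.* For the lower bound take $h=\lfloor c_1E\rfloor$. There is nothing to prove if $h=0$. Otherwise $h\log(1/\epsilon)\le c_1H$ and $h^2/n\le c_1^2H$, so Theorem 4 applies when $c_1$ is small enough.

For the upper bound, first suppose $\log(1/\epsilon)\ge\sqrt{H/n}$. Let $b$ be the largest integer with $\epsilon\le\epsilon_b$, which exists because $\epsilon\le\epsilon_1$. From $\epsilon>\epsilon_{b+1}$ we get $\log(1/\epsilon)=O(b)$. Thus $H/b=O(E)$, and Theorem 2 gives the bound.

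Otherwise $\sqrt{H/n}>\log(1/\epsilon)>1$. Then $n\le\sqrt{nH}\le2E$, and Theorem 3 gives the bound. □

These results say what a model is worth. While $\log(1/\epsilon)\le\sqrt{H/n}$, no algorithm can use the model to improve the model-free exponent of Theorem 3 by more than a constant factor. For fixed $\delta$, polynomially many trials suffice exactly when $\epsilon\le\exp(-\Omega(H/\log H))$.

The difficulty requires both a second dimension and the need to start every trial at time zero.

**Proposition 5.** *If $n=1$, then $O(H+\log(1/\delta))$ trials suffice. For any $n$, suppose $\epsilon\le1/(8L^5)$ and the learner may observe $f_t(s)$ for any $t$ and $s\in B$ of its choice. Then $O\big(H(H+\log(1/\delta))\big)$ such observations suffice.*

*Proof.* For $n=1$, the map $\theta\mapsto s_H$ is monotone and $L^H$-Lipschitz, so bisection works.

For the second claim, we solve $f_t(x)=y'$ for $y'\in B$ by repeatedly replacing $x$ with the projection of $\hat f_t^{-1}(y'-\Delta_t(x))$ onto $B$. Each iteration uses one observation and multiplies the distance to the solution by at most $L\epsilon\le1/8$. Working backward from $y_H=y$, find points $y_t\in B$ with $\|f_t(y_t)-y_{t+1}\|\le\delta/(HL^H)$. The launch $\theta=y_0$ then ends within $\delta$ of $y$. □

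## 5. A Hard System

We now prove Theorem 4. The system consists of $h$ rounds. To be in a given cell after a round, a trial must pass through one of many narrow gates, of which only one is open. The open gate is indicated by a sign. Reading the sign requires reaching one cell of the previous round, and using the gate requires reaching a second, unrelated one.

Continuity is the main obstacle. A map that moves a cell in a secret way also moves the states around it, and trials through those states could reveal the secret. We therefore let the secret act in only two places: inside a region that is already hard to reach, and at a gate whose position is itself the secret.

### 5.1. Building Blocks

Let $d=\lfloor n/2\rfloor$. Write $s=(u,v)$ with $u\in\mathbb R^d$ and $v\in\mathbb R^{n-d}$, and regard $\mathbb R^d$ as a subspace of $\mathbb R^{n-d}$. Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $B'$ be the closed ball of radius $1/3$, and let $\chi(s)=\beta(3\|s\|)$. In every dimension, the first two derivatives of $\beta(\|\cdot\|/r)$ have norms $O(1/r)$ and $O(1/r^2)$.

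A *move* is the time-one flow of a smooth vector field $V$ that vanishes for $\|s\|\ge2/3$ and satisfies $\|DV\|,\|D^2V\|\le1$. The inverse of a move is a move. By Grönwall's inequality, the time-$\sigma$ flow $\Psi$ satisfies

$$\|D\Psi^{\pm1}-I\|\le e^{\sigma\sup\|DV\|}-1,\qquad \|D^2\Psi\|\le e^{2\sigma}-e^{\sigma}.\tag{1}$$

So every move splits into a constant number of regular time steps, each mapping $B$ onto $B$.

**Lemma 6.** *Let $A\ge2$.*

*(a) For $1/A\le\lambda\le1$, the map $s\mapsto\lambda s$ agrees on $B'$ with a composition of $O(\log A)$ moves. So does $(u,v)\mapsto(u,\lambda v)$, with a composition $S_\lambda$ that never changes $u$ at any point of $\mathbb R^n$.*

*(b) Suppose $\phi$ is smooth and $\|\phi\|,\|D\phi\|,\|D^2\phi\|\le A$. Then some composition of $O(\log A)$ moves sends $(u,v)$ to $(u,v+\phi(u))$ whenever both points lie in $B'$. The same holds with $u$ and $v$ exchanged.*

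*Proof.* For (a), follow the field $-\chi(s)s$ or $-\chi(s)(0,v)$ for time $\log(1/\lambda)$. The first two derivatives of these fields are $O(1)$.

For (b), the field $\lambda\chi(s)(0,\phi(u))$ has first two derivatives $O(\lambda A)$. If $\lambda$ is a small constant multiple of $1/A$, its time-one flow $F$ is a move. Since $B'$ is convex, $F$ sends $(u,\lambda v)$ to $(u,\lambda v+\lambda\phi(u))$. Thus $S_\lambda^{-1}\circ F\circ S_\lambda$ is the required map. □

A *box* is a set $[p,q;r]=\{(u,v):\|u-p\|\le r,\ \|v-q\|\le r\}$. Consider boxes $[p_i,q_i;r_i]$ in $B'$ with all $r_i\ge r$, and suppose the doubled $u$-balls $\{\|u-p_i\|\le2r_i\}$ are disjoint. Apply Lemma 6(b) to $\phi(u)=\sum_i\beta(\|u-p_i\|/r_i)w_i$. This translates each box in $v$ by its own vector $w_i$ in $O(\log(1/r))$ moves, provided the translated boxes lie in $B'$. Likewise, boxes with disjoint doubled $v$-balls can be translated independently in $u$.

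### 5.2. The System and Its Model

Let $M=16^h$ and

$$\alpha=\min\left\{\alpha_0,\ \epsilon,\ \tfrac1{10}(2M^2)^{-1/d}\right\},$$

where $\alpha_0\le1/100$ is a sufficiently small absolute constant. Then

$$\log(1/\alpha)=O\big(\log(1/\epsilon)+h/n\big).\tag{2}$$

By volume, a maximal $10\alpha$-separated subset of the unit ball of $\mathbb R^d$ has at least $(10\alpha)^{-d}\ge2M^2$ points. From such a set containing $0$, choose distinct *labels* $\xi_k$ and $\xi_{kk'}$ for $k,k'\in\{1,\dots,M\}$, with $\xi_1=0$. Fix a unit vector $w\in\mathbb R^d$, put $p_{kk'}=\alpha\xi_k+\alpha^5\xi_{k'}$, and define

$$\begin{aligned}
\text{cells}\quad &K_k=[\alpha\xi_k,\,0;\ \alpha^6], &\qquad \text{zones}\quad &Z_k=[\alpha\xi_k,\,0;\ 2\alpha^2],\\
\text{gates}\quad &\Gamma_{kk'}=\{(u,v):\|u-p_{kk'}\|\le2\alpha^6\}, &\qquad \text{exits}\quad &X_{kk'}=[p_{kk'},\,\alpha w;\ \alpha^6].
\end{aligned}$$

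The zone centers are at least $10\alpha^2$ apart, and the points $p_{kk'}$ are at least $10\alpha^6$ apart. So the zones are disjoint, the gates are disjoint, and $\Gamma_{kk'}$ meets no zone other than $Z_k$.

**Lemma 7.** *Some composition $G$ of $O(\log(1/\alpha))$ moves satisfies $G(Z_k)\subset K_k$ and $G(X_{kk'})\subset K_{k'}$ for all $k,k'$.*

*Proof.* We follow the zones and exits through four maps supplied by Lemma 6. All of these boxes stay in $B'$.

1. Add $3\alpha\,\beta(\|v-\alpha w\|/\alpha^2)\,w$ to $u$. This fixes the zones and translates the exits by $3\alpha w$. All the doubled $u$-balls are now disjoint. For two zones or two exits, this follows from the spacing above. For a zone and an exit, the first ball lies in $\|u\|\le\alpha+4\alpha^2$ and the second in $\|u\|\ge2\alpha-2\alpha^5$.
2. Multiply by $\alpha^7$. Each box now has radius between $\alpha^{13}$ and $\alpha^8$.
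3. Translate in $v$, giving zone $k$ the $v$-center $\alpha^7\xi_k$ and exit $(k,k')$ the $v$-center $\alpha^7\xi_{kk'}$. These centers are at least $10\alpha^8$ apart, so the doubled $v$-balls are disjoint.
4. Translate in $u$, giving zone $k$ the $u$-center $\alpha\xi_k$ and exit $(k,k')$ the $u$-center $\alpha\xi_{k'}$.

Since $\alpha^7+\alpha^8\le\alpha^6$, each box ends inside the stated cell. □

The unknown part of the system consists of *pointers* $\nu_j(k)\in\{1,\dots,M\}$, one for each round $j=1,\dots,h$ and each cell $k$. They enter through two maps.

The *sign map* $P_j$ is the time-one flow of

$$\alpha^5\sum_k\beta\big(\|u-\alpha\xi_k\|/\alpha^2\big)\,\beta\big(\|v\|/\alpha^2\big)\,(\xi_{\nu_j(k)},0).\tag{3}$$

The *gate map* is $T_j=S_\lambda^{-1}\circ F_j\circ S_\lambda$, where $\lambda=\alpha^{12}$ and $F_j$ is the time-one flow of

$$\lambda\,\chi(s)\sum_k\beta\big(\|u-p_{k\,\nu_j(k)}\|/\alpha^6\big)\,(0,\alpha w).\tag{4}$$

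In each sum the terms have disjoint supports. Both fields have first derivative $O(\alpha^3)$ and second derivative $O(\alpha)$. For small $\alpha_0$, therefore, $P_j$ and $F_j$ are moves whose fields satisfy $\|DV\|\le\alpha/2$. By (1), each of their time steps, in either direction, has derivative within $\alpha\le\epsilon$ of the identity.

Let $k'=\nu_j(k)$. The field (3) is constant on $[\alpha\xi_k,0;\alpha^2]$, and $T_j$ acts as in Lemma 6(b). Hence

$$K_k\ \xrightarrow{\ P_j\ }\ [p_{kk'},0;\alpha^6]\ \xrightarrow{\ T_j\ }\ X_{kk'}\ \xrightarrow{\ G\ }\ K_{k'},\tag{5}$$

where each set is mapped into the next.

**The real system** runs these maps in reverse. For $j=1,\dots,h$, round $j$ applies first $G^{-1}$, then $T_j^{-1}=S_\lambda^{-1}\circ F_j^{-1}\circ S_\lambda$, and then $P_j^{-1}$. After round $h$, the system applies the inverse of the map from Lemma 6(a) that multiplies $B'$ by $\alpha^6$. This takes $O(h\log(1/\alpha))$ time steps in all. By (2), that is at most $H$ when $c_3$ is large enough. Any remaining steps are the identity. The target is $y=0$.

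**The model** is the same sequence of steps, with those of $F_j^{-1}$ and $P_j^{-1}$ replaced by the identity. It is $\epsilon$-accurate and does not depend on the pointers.

### 5.3. What Trials Can Reveal

We say that a trial

- *reaches* $(j,k)$ if its state after round $j$ lies in $K_k$ (for $j=0$, if $\theta\in K_k$);
- *guesses* that $\nu_j(k)=k'$ if its state at the start of $T_j^{-1}$ lies in $\Gamma_{kk'}$;
- *reads* $\nu_j(k)$ if its state at the start of $P_j^{-1}$ lies in $Z_k$.

In each round a trial makes at most one guess, followed by at most one read.

**Lemma 8.**

*(a) Up to any time, the trajectory of a trial is determined by $\theta$, by which of its guesses so far were correct, and by the values it has read so far.*

*(b) A trial that reads $\nu_j(k)$ has either reached $(j-1,k)$ or guessed $\nu_j(k)$ correctly.*

*(c) A trial that reaches $(j,k)$, with $j\ge1$, has guessed $\nu_j(k)$ correctly and has reached $(j-1,\nu_j(k))$.*

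*(d) A trial that ends within $1/3$ of the target has reached $(h,1)$.*

*Proof.* (a) Only the fields (3) and (4) depend on the pointers. The coordinate $u$ is constant throughout $T_j^{-1}$. At this $u$, the field (4) vanishes unless the trial makes a correct guess, in which case it is determined by that guess. The flow of (3) fixes every point outside the zones and preserves each $Z_k$, where it depends only on $\nu_j(k)$.

(b) Suppose the trial makes a correct guess in round $j$. Its gate meets $Z_k$, because $T_j^{-1}$ preserves $u$. So the guess concerns $\nu_j(k)$. If it makes no correct guess in round $j$, then $T_j^{-1}$ returns its state unchanged. Its state after round $j-1$ then lies in $G(Z_k)\subset K_k$.

(c) Follow the trial backward through round $j$ using (5), and note that $X_{kk'}\subset\Gamma_{kk'}$.

(d) The state after round $h$ lies in $\alpha^6B'\subset K_1$. □

*Proof of Theorem 4.* Choose the pointers independently and uniformly. Consider a deterministic algorithm that makes at most $Q=2^h-1$ trials. By Lemma 8(a), its run amounts to at most $Qh$ guesses and $Qh$ reads. Each of these, and each launch state, is determined by the earlier answers.

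A pointer becomes *exposed* when it is first read or correctly guessed. Given the earlier answers, an unexposed pointer is uniform on the values that wrong guesses have not excluded. At least $M-Q$ values remain, since each trial guesses a given pointer at most once.

Call the run *lucky* if either of the following ever happens:

- an unexposed pointer is guessed correctly;
- an unexposed pointer is read, and its value $k'$ is such that the current trial or an earlier one was launched in $K_{k'}$.

At most $Q$ cells contain launch states. By a union bound, the run is lucky with probability at most

$$\frac{Qh(1+Q)}{M-Q}\le\frac{h4^h}{16^h-2^h}\le\frac27 .$$

Consider a run that is not lucky. Number its trials from $1$, and let $\tau_j(k)$ be the first trial that reaches $(j,k)$, or $\infty$ if none does. We claim that

$$\tau_j(k)\ge\tau_0(k)+2^j-1\qquad\text{for all }j,k.\tag{6}$$

This is trivial for $j=0$. Let $j\ge1$, assume $\tau_j(k)<\infty$, and put $k'=\nu_j(k)$. By Lemma 8(c), $\tau_{j-1}(k')\le\tau_j(k)$, and the pointer $\nu_j(k)$ is exposed during the run. Since the run is not lucky, it is exposed by a read, say in trial $i$. No correct guess of it precedes that read, so Lemma 8(b) gives $\tau_{j-1}(k)\le i$. Since the run is not lucky, we also have $\tau_0(k')\ge i+1$. Using the induction hypothesis first for $k'$ and then for $k$,

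$$\tau_j(k)\ \ge\ \tau_{j-1}(k')\ \ge\ \tau_0(k')+2^{j-1}-1\ \ge\ \tau_{j-1}(k)+2^{j-1}\ \ge\ \tau_0(k)+2^j-1 .$$

This proves (6). In particular $\tau_h(1)\ge2^h>Q$, so by Lemma 8(d) no trial ends within $1/3$ of the target.

Every deterministic algorithm thus succeeds with probability at most $2/7$ over the pointers. By averaging, for every randomized algorithm there is a choice of pointers on which it succeeds with probability at most $2/7<1/2$. □

The model used above is elaborate, but a similar bound holds when the model predicts that nothing moves.

**Corollary 9.** *There is a constant $c_4>0$ with the following property. Let $n\ge2$ and $0<\epsilon\le1/2$, and consider the real systems for which $\hat f_t(s)=s$ is an $\epsilon$-accurate model. In the worst case, coming within $1/3$ of the target with probability $1/2$ requires at least $2^{\lfloor c_4\min(\epsilon H,\sqrt{n\epsilon H})\rfloor}$ trials.*

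*Proof.* Build the system above with $1/2$ in place of $\epsilon$. By (1), we can split every move into $O(1/\epsilon)$ regular steps with derivative within $\epsilon$ of the identity. Lemma 8 is unaffected. The $h$ rounds now take $O\big(h(1+h/n)/\epsilon\big)$ steps, which is at most $H$ for $h=\lfloor c_4\min(\epsilon H,\sqrt{n\epsilon H})\rfloor$ and small $c_4$. □

## 6. Related Work

The notion of model accuracy and the grounding step are due to Abbeel et al. (2006). Vemula et al. (2022) bound the suboptimality of this form of iterative learning control in linear quadratic problems. Westenbroek et al. (2023) show that the error of the grounded gradient can grow exponentially with the horizon, and they control it with a stabilizing tracking controller. Pfrommer et al. (2023) obtain polynomial sample complexity for local optimality by learning local linear models together with stabilizing gains. These remedies need control inputs along the trajectory.

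Without such inputs, the guarantees we know of are exponential in $H$ on our problem class. This is true of a grid search over launch states. It is also true of optimistic learning in metric spaces (Yang et al., 2019), whose bounds depend on a Lipschitz constant of the optimal value function, which here can be exponential in $H$. We know of no earlier subexponential upper bound for this class, and no earlier superpolynomial lower bound in fixed dimension.

The work closest in its ideas comes from cryptography. Dodis and Puniya (2007) study Feistel networks whose intermediate round values are revealed. They give a recursive inversion attack and show that the number of forward queries needed grows exponentially with the number of rounds. The idea of forcing several visits to earlier rounds, and of counting first visits outside a rare event, comes from their work. Their argument concerns exact collisions in a finite set. The signs and gates of Section 5 are needed because our maps are smooth and nearly known, and can be probed between the cells. The calling pattern of IMPROVE is that of the multigrid W-cycle (see, e.g., Hackbusch, 1985), and the derivative estimate in Theorem 3 is Landau's interpolation inequality.

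Numerical analysts have long preferred multiple shooting to single shooting for sensitive dynamics (Bock & Plitt, 1984). Theorem 4 and Proposition 5 show a superpolynomial gap between the two underlying kinds of access, and the gap holds for every algorithm. In reinforcement learning, Wang et al. (2021) separate access by trajectories from access to arbitrary states, using linear value functions with a growing number of features. Our separation holds for deterministic diffeomorphisms of a disk.

## 7. Discussion

We have determined, up to a constant factor in the exponent, how many trials it takes to learn to aim with an inaccurate model. Recursive grounding tolerates a model error that does not shrink with the horizon. Combined with refinement of the model, it needs only $\exp O(\sqrt H)$ trials in fixed dimension, and no algorithm does substantially better.

The results are worst-case statements about a terminal target and invertible dynamics. The upper bounds assume exact observations. Theorem 3 counts trials only, and we do not claim that its model-fitting step is computationally efficient.

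Two questions remain open. One is whether subexponentially many trials still suffice when only the final state is observed. The other is whether they suffice without a bound on second derivatives, which Theorem 3 uses and Theorem 2 does not.

## References

Abbeel, P., Quigley, M., & Ng, A. Y. (2006). Using inaccurate models in reinforcement learning. *Proc. ICML*.

Bock, H. G., & Plitt, K. J. (1984). A multiple shooting algorithm for direct solution of optimal control problems. *Proc. IFAC World Congress*.

Dodis, Y., & Puniya, P. (2007). Feistel networks made public, and applications. *Proc. EUROCRYPT*.

Hackbusch, W. (1985). *Multi-grid methods and applications*. Springer.

Pfrommer, D., Simchowitz, M., Westenbroek, T., Matni, N., & Tu, S. (2023). The power of learned locally linear models for nonlinear policy optimization. *Proc. ICML*. arXiv:2305.09619.

Vemula, A., Sun, W., Likhachev, M., & Bagnell, J. A. (2022). On the effectiveness of iterative learning control. *Proc. L4DC*. arXiv:2111.09434.

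Wang, Y., Wang, R., & Kakade, S. M. (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *Proc. NeurIPS*.

Westenbroek, T., Levy, J., & Fridovich-Keil, D. (2023). Enabling efficient, reliable real-world reinforcement learning with approximate physics-based models. *Proc. CoRL*. arXiv:2307.08168.

Yang, L. F., Ni, C., & Wang, M. (2019). Learning to control in metric space with optimal regret. arXiv:1905.01576.
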